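# The Price of Monotonicity in Data-Driven Influence Measures: A Sharp Threshold for Linear Classifiers on Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

How well can an influence measure recover a classifier if it must respond monotonically to every new datapoint? Sliwinski, Strobel and Zick showed that monotonicity and five other axioms leave only the *monotone influence measures* (MIM). We weaken monotonicity by a margin $\gamma$: a new point may move the influence vector in any direction within angle $\arcsin\gamma$ of its signed displacement from the point of interest.

Consider Gaussian data in high dimension $n$, centered at the point of interest, with covariance spectrum in $[1-\rho,1+\rho]$. Define the error as the angle between the influence vector and the weight vector, in the worst case over linear classifiers through that point. For fixed $\rho$ and $\gamma$, we prove a sharp threshold at
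$$\varepsilon^*=\arcsin\frac{\max\{\rho-\gamma,0\}}{1-\rho\gamma}.$$
Any fixed error above $\varepsilon^*$ is attained from polynomially many points by a measure that keeps the other five axioms. Any fixed positive error below $\varepsilon^*$ takes $e^{\Theta(n)}$ points, even if those five axioms are dropped.

## 1. Introduction

A person who wants to understand an automated decision often cannot query the classifier that made it, and has only a record of past decisions. Sliwinski, Strobel and Zick (2019), henceforth SSZ, asked how the influence of each feature should be measured in this situation. Their central axiom is monotonicity: a new record with the same outcome and a larger value of some feature may not lower that feature's influence. Together with five other axioms, it forces the influence vector to be a weighted sum of signed displacements from the point of interest.

SSZ also observed experimentally that these measures work well only when the data is dense near the point of interest. In high dimension this is a severe demand. One may hope to remove it by choosing better weights, discarding some of the other axioms, or enforcing monotonicity less strictly. We therefore ask:

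> *How much monotonicity must be given up before a dataset of reasonable size can reveal even a linear classifier?*

### 1.1 Our Contribution

We answer this question for Gaussian data centered at the point of interest, with covariance $\Sigma$ satisfying $\|\Sigma-I\|\le\rho$, and linear classifiers whose boundary passes through that point. Error is angular and is taken in the worst case over these classifiers (Section 2). Our relaxed axiom, *$\gamma$-monotonicity*, is introduced in Section 3. For rotation faithful measures, $\gamma=0$ gives the axiom of SSZ.

Fix $\rho$, $\gamma$ and a target error $\varepsilon>0$, and let $n$ grow.

- **If $\varepsilon<\varepsilon^*$,** every $\gamma$-monotone measure needs $e^{\Omega(n)}$ points (Theorem 4.3). No other axiom is assumed, and the measure may know $\Sigma$. A MIM with a narrow window succeeds with $e^{O(n)}$ points (Theorem 5.3).
- **If $\varepsilon>\varepsilon^*$,** then $n^{O(1)}$ points suffice (Theorems 5.3 and 6.4). The measure knows $\rho$ but not $\Sigma$. It satisfies $\gamma$-monotonicity and the other five axioms on all datasets.

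At $\gamma=0$, the unweighted MIM is thus asymptotically optimal on subexponential samples, with error $\arcsin\rho$. Relaxing the axiom helps only gradually. For $\rho=0.9$ the optimal error is about $64^\circ$, and allowing every update to deviate by $30^\circ$ lowers it only to about $47^\circ$. Arbitrarily small error from polynomially many points is possible exactly when $\gamma\ge\rho$.

### 1.2 Related Work

The closest work is SSZ. Their characterization rests on the fact that each update is exactly parallel to a displacement. For $\gamma>0$ this fails and their formula is unavailable, so our lower bound must handle non-additive measures. Other axiomatic treatments of influence include Datta, Datta, Procaccia and Zick (2015) and Patel, Strobel and Zick (2021).

Several limits on explanation are known. Bilodeau, Jaques, Koh and Kim (2024) show that complete and linear attributions can be useless for inferring a model's local behavior. Caraker, Arnold and Rhoads (2026) study the instability of feature rankings under retraining when features are collinear. Bhattacharjee and von Luxburg (2024) bound the data needed to audit local explanations, and give a curved classifier that forces accurate linear explanations into exponentially small regions. Our classifiers are globally linear and easy to learn, so the exponential cost comes from monotonicity. We know of no earlier sample lower bound for this axiom.

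Several ingredients are borrowed.

- For Gaussian data, the signed mean points along $\Sigma w$ rather than the weight vector $w$ (Brillinger, 1982). Haufe et al. (2014) discuss what this distinction means for interpretation.
- Fact (F3) below is the Kantorovich bound on the angle through which a positive matrix can turn a vector (see Horn and Johnson, 2013).
- Our lower bound starts by integrating by parts over the unknown parameter, as in Stein's identity and the score attacks of Cai, Wang and Zhang (2023).
- Our construction uses a variant of ridge regression (Hoerl and Kennard, 1970), and switches it off on atypical data in the spirit of propose-test-release (Dwork and Lei, 2009). It also uses a gradient bound for Gaussian smoothing of the kind found in certified robustness (Salman et al., 2019).

## 2. The Model

A dataset $\mathcal X$ is a finite list of points of $\mathbb R^n$ with labels $c(y)\in\{-1,1\}$. An influence measure assigns a vector $\phi(x,\mathcal X,c)\in\mathbb R^n$ to a point of interest $x\in\mathcal X$. The *signed displacement* of a point $y$ is $z=c(x)c(y)(y-x)$. A MIM has the form $\sum_z\alpha(\|z\|)z$ with $\alpha\ge0$.

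For a unit vector $w$, let $c_w(y)=1$ if $\langle w,y-x\rangle\ge0$ and $c_w(y)=-1$ otherwise. An influence vector is meant to predict the effect of changing each feature, so for this classifier it should point along $w$. Given unlabeled points $Y=(y_1,\dots,y_m)$, put
$$\phi^w=\phi(x,Y\cup\{x\},c_w),\qquad \operatorname{err}(\phi,Y)=\sup_{\|w\|=1}\angle(\phi^w,w).$$
The angle is taken to be $\pi$ if $\phi^w=0$. Otherwise the length of $\phi^w$ plays no role.

The points $y_j$ are drawn independently from $N(x,\Sigma)$, where $\Sigma$ belongs to
$$\mathcal C_\rho=\{\Sigma:(1-\rho)I\preceq\Sigma\preceq(1+\rho)I\}.$$
We write $\|v\|_\Sigma=\langle v,\Sigma v\rangle^{1/2}$, and take $x=0$ when discussing samples. The parameters $\rho\in(0,1)$, $\gamma\in[0,1)$ and $\varepsilon\in(0,\pi/2)$ are fixed, and constants may depend on them. Asymptotic notation refers to $n\to\infty$ and is uniform in $\Sigma$, $w$ and the dataset.

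## 3. Axioms for Influence with a Margin

The axioms of SSZ are as follows.

1. **Shift Invariance:** translating all points leaves $\phi$ unchanged.
2. **Rotation and Reflection Faithfulness:** applying an orthogonal matrix $A$ to all points replaces $\phi$ by $A\phi$.
3. **Continuity:** $\phi$ depends continuously on the points.
4. **Flip Invariance:** negating all labels leaves $\phi$ unchanged.
5. **Monotonicity:** adding a point $y$ with $y_i>x_i$ does not decrease $\phi_i$ if $c(y)=c(x)$, and does not increase it otherwise.
6. **Non-Bias:** $\phi$ has mean zero when all labels other than $c(x)$ are independent and uniform.

Let
$$K_\gamma(z)=\{\Delta:\langle\Delta,z\rangle\ge\sqrt{1-\gamma^2}\,\|\Delta\|\|z\|\}$$
be the convex cone of half-angle $\arcsin\gamma$ around $z\neq0$. We call $\phi$ **$\gamma$-monotone** if adding a point with signed displacement $z\ne0$ to any dataset changes $\phi$ by an element of $K_\gamma(z)$. Every MIM is $\gamma$-monotone for every $\gamma$.

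We use three elementary facts.

- **(F1)** If $\|\Delta-z\|\le\gamma\|z\|$, then $\Delta\in K_\gamma(z)$.
- **(F2)** $\Delta\in K_\gamma(z)$ if and only if $\langle\Delta,v\rangle\ge0$ for every unit $v$ with $\langle v,z\rangle>\gamma\|z\|$.
- **(F3)** If $A$ is symmetric with spectrum in $[l,h]\subset(0,\infty)$, then $Az$ and $A^{-1}z$ lie in $K_{(h-l)/(h+l)}(z)$.

Fact (F2) is the duality between circular cones with complementary half-angles. For (F3), apply (F1) to $2Az/(h+l)$, and likewise for $A^{-1}$.

### 3.1 The Case for a Margin

Axiom 5 treats a record as evidence about feature $i$ even when it differs from $x$ almost entirely in other features. A milder demand is to impose the axiom only when $y_i-x_i>\gamma\|y-x\|$.

Under Axiom 2, this demand is exactly $\gamma$-monotonicity. It says that the update $\Delta$ satisfies $\langle\Delta,v\rangle\ge0$ whenever $v=c(x)c(y)e_i$ and $\langle v,z\rangle>\gamma\|z\|$. Axiom 2 lets us move any unit vector $v$ into this position, and (F2) gives the equivalence.

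## 4. Bounding the Accuracy of Monotone Measures

Let $\phi$ be $\gamma$-monotone. Fix nonzero points $Y$ and put $u_j=y_j/\|y_j\|$. For the next two lemmas, assume that a symmetric orthogonal matrix $Q$ and a number $s\in(0,\frac12]$ satisfy
$$\langle u_j,Qu_j\rangle>\gamma,\qquad |\langle u_j,u_k\rangle|\le s^3,\qquad |\langle u_j,Qu_k\rangle|\le s^3\qquad(\text{all } j,\ \text{all } k\ne j).\tag{1}$$

The equators $S_j=\{w:\langle w,u_j\rangle=0\}$ cut the unit sphere into cells, and $F(w)=\phi^w$ is constant on each cell. For any such piecewise constant function $f$, let $[f]_j$ be its jump across $S_j$, from the side $\langle w,u_j\rangle<0$ to the other side. It is defined almost everywhere on $S_j$.

Write $\Delta_j=[F]_j$. The labelings on the two sides differ only at $y_j$. Comparing both with the dataset from which $y_j$ is deleted gives
$$\Delta_j\in K_\gamma(u_j)-K_\gamma(-u_j)=K_\gamma(u_j).\tag{2}$$
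This is the only property of $\phi$ used in this section.

Let $\sigma$ be the uniform probability measure on the sphere. Let $\sigma_j$ be surface measure on $S_j$ divided by the area of the sphere. For a smooth tangent field $Z$, the divergence theorem on each cell gives
$$\int f\operatorname{div}Z\,d\sigma=-\sum_j\int_{S_j}[f]_j\langle Z,u_j\rangle\,d\sigma_j.\tag{3}$$
Finally, put $R=\int\|F\|\,d\sigma$ and $V=\sum_j\int_{S_j}\|\Delta_j\|\,d\sigma_j$.

**Lemma 4.1.** *We have $\int\langle F,Qw\rangle\,d\sigma\ge0$ and $V\le nR/\sqrt{1-\gamma^2}$.*

*Proof.* For a fixed vector $e$, the field $e-\langle e,w\rangle w$ has divergence $-(n-1)\langle e,w\rangle$. On $S_j$, its inner product with $u_j$ is $\langle e,u_j\rangle$. Apply (3) with $f=F_i$ and with $e$ the $i$-th row of a matrix $A$. Summing over $i$ gives
$$(n-1)\int\langle F,Aw\rangle\,d\sigma=\sum_j\int_{S_j}\langle\Delta_j,Au_j\rangle\,d\sigma_j.$$
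For $A=Q$, each integrand on the right is nonnegative by (1), (2) and (F2). For $A=I$, it is at least $\sqrt{1-\gamma^2}\,\|\Delta_j\|$. ∎

We will choose $Q$ so that $Qw$ makes an obtuse angle with almost all $w$. Lemma 4.1 alone does not yet exclude an accurate $F$, because $\|F\|$ could be enormous on the few exceptional directions. The next lemma rules this out. Put $q(w)=\langle w,Qw\rangle$ and $\bar q=\operatorname{tr}Q/n$.

**Lemma 4.2.**
$$\int\|F\|(q-\bar q)^2\,d\sigma\le\Big(\frac{12s}{\sqrt{1-\gamma^2}}+\frac{18}{ns^3}\Big)R.$$

*Proof.* Let $t_j(w)=\langle w,Qu_j\rangle$ and $J(w)=\{j:|t_j(w)|>s\}$. By (1), the Gram matrix of $(Qu_j)_{j\in J}$ has norm at most $1+|J|s^3$. Hence $|J|s^2\le1+|J|s^3$, and so
$$|J(w)|\le2/s^2\quad\text{for every }w.\tag{4}$$

We first bound $W=\sum_j\int_{S_j}\|\Delta_j\||t_j|\,d\sigma_j$. Let $\eta$ be a smooth odd function that is $0$ on $[0,s]$ and $1$ on $[2s,\infty)$, with $0\le\eta'\le2/s$. The linear map
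$$A_jw=t_j(w)u_j-\langle w,u_j\rangle Qu_j$$
is skew-symmetric, so it defines a tangent field of divergence zero. The field $Z_j=\eta(t_j)A_jw$ therefore satisfies
$$|\operatorname{div}Z_j|=|\eta'(t_j)\langle Qu_j,A_jw\rangle|\le4/s,\qquad|\langle Z_j,u_k\rangle|\le2s^3\quad(k\ne j).$$
Both quantities vanish unless $j\in J(w)$. On $S_j$ we have $\langle Z_j,u_j\rangle=t_j\eta(t_j)\ge0$.

Apply (3) to $Z_j$ and $f=\|F\|\operatorname{sign}\langle w,u_j\rangle$. The jump of $f$ across $S_j$ is the sum of the two adjacent values of $\|F\|$, so it is at least $\|\Delta_j\|$. Its jump across any other $S_k$ is at most $\|\Delta_k\|$ in absolute value. Thus
$$\int_{S_j}\|\Delta_j\|t_j\eta(t_j)\,d\sigma_j\le\frac4s\int\|F\|\mathbf 1_{j\in J(w)}\,d\sigma+2s^3\sum_{k\ne j}\int_{S_k}\|\Delta_k\|\mathbf 1_{j\in J(w)}\,d\sigma_k.$$
Sum over $j$ and use (4). Since $|t|\le2s+t\eta(t)$, we obtain
$$W\le 8R/s^3+6sV.$$

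Now let $Z_0=Qw-qw$, which is half the spherical gradient of $q$. It satisfies $\|Z_0\|\le1$ and $\operatorname{div}Z_0=-n(q-\bar q)$. The field $Z=(q-\bar q)Z_0$ thus has divergence $2\|Z_0\|^2-n(q-\bar q)^2$, and $|\langle Z,u_j\rangle|\le2|t_j|$ on $S_j$. Applying (3) with $f=\|F\|$ yields
$$n\int\|F\|(q-\bar q)^2\,d\sigma\le2R+2W\le18R/s^3+12sV.$$
The bound on $V$ in Lemma 4.1 finishes the proof. ∎

**Theorem 4.3.** *Suppose $\varepsilon<\varepsilon^*$. There is $c_0>0$ such that, for all large $n$, some $\Sigma\in\mathcal C_\rho$ has the following property. If $Y$ consists of $m\le e^{c_0n}$ independent points from $N(x,\Sigma)$, then with probability at least $1-e^{-c_0n}$, every $\gamma$-monotone measure has $\operatorname{err}(\phi,Y)>\varepsilon$.*

*Proof.* Choose $\varepsilon_1\in(\varepsilon,\varepsilon^*)$ and $\beta\in(\sin\varepsilon_1,\sin\varepsilon^*)$. Put $\kappa=\sin(\varepsilon_1-\varepsilon)$ and $d=(\beta-\sin\varepsilon_1)/2$. Fix $s\in(0,\frac12]$ with $12s/\sqrt{1-\gamma^2}<\kappa d^2/3$. Let $Q$ be diagonal with entries $\pm1$ and $\bar q=-\beta+O(1/n)$, and set $\Sigma=I+\rho Q$.

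We check (1). By chi-squared tail bounds, $\langle u_j,Qu_j\rangle$ is within any fixed tolerance of
$$\frac{\operatorname{tr}Q\Sigma}{\operatorname{tr}\Sigma}=\frac{\rho-\beta}{1-\rho\beta}+o(1)$$
except with probability $e^{-\Omega(n)}$. The limit exceeds $\gamma$ because $\beta<(\rho-\gamma)/(1-\rho\gamma)$.

Given $u_k$, the variables $\langle y_j,u_k\rangle$ and $\langle y_j,Qu_k\rangle$ are centered Gaussians of variance at most $2$. Also $\|y_j\|^2\ge(1-\rho)n/2$ except with probability $e^{-\Omega(n)}$. Each of the $O(m^2)$ conditions in (1) therefore fails with probability $e^{-\Omega(n)}$. For small $c_0$, all of them hold with probability at least $1-e^{-c_0n}$.

Assume (1), and suppose $\operatorname{err}(\phi,Y)\le\varepsilon$. Then $R>0$. On $E=\{w:q(w)>-\sin\varepsilon_1\}$ we have $q-\bar q\ge d$ for large $n$, so Lemma 4.2 gives $\int_E\|F\|\,d\sigma\le\kappa R/3$.

Outside $E$ we have $\angle(w,Qw)\ge\pi/2+\varepsilon_1$. Hence $\angle(F,Qw)\ge\pi/2+\varepsilon_1-\varepsilon$, that is, $\langle F,Qw\rangle\le-\kappa\|F\|$. It follows that
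$$\int\langle F,Qw\rangle\,d\sigma\le-\kappa R+2\int_E\|F\|\,d\sigma<0,$$
contrary to Lemma 4.1. ∎

If the influence vector is also meant to have the right length, the failure occurs on average. On the same event, for a uniformly random $w$, Lemma 4.1 gives
$$\mathbb E_w\|\phi^w-w\|\ge\mathbb E_w\langle\phi^w-w,Qw\rangle\ge-\bar q>\sin\varepsilon.$$

## 5. What MIM Can Achieve

We next match Theorem 4.3 in the two cases where a MIM suffices. Both lemmas in this section are standard estimates, and both are used again in Section 6. From now on, $k=\sqrt{\pi/2}$.

**Lemma 5.1.** *Let functions $f_p$ be indexed by a subset of a ball of constant radius in $\mathbb R^{2n}$, with $|f_p|\le U$ and $|f_p-f_{p'}|\le nU\|p-p'\|$. Given $m\ge n$ i.i.d. samples, with probability $1-o(1)$ all their empirical means are within $O(U\sqrt{n\log m/m})$ of their expectations.*

*Proof.* Apply Hoeffding's inequality and a union bound on an $m^{-2}$-net of size $m^{O(n)}$. Passing to the net costs $O(U/m)$. ∎

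**Lemma 5.2.** *Fix $\lambda\ge0$. Put $\alpha(r)=e^{-\lambda r^2/2}$, $\Sigma_\lambda=(\Sigma^{-1}+\lambda I)^{-1}$ and $N_\lambda=\det(I+\lambda\Sigma)^{-1/2}$. Suppose that either $\lambda=0$ and $n^3\le m\le n^{O(1)}$, or $\lambda>0$ and $m=\lceil(2+2\lambda)^n\rceil$. With probability $1-o(1)$, uniformly over unit vectors $w$,*
$$\frac{k}{N_\lambda m}\sum_j\alpha(\|y_j\|)c_w(y_j)y_j=\frac{\Sigma_\lambda w}{\|w\|_{\Sigma_\lambda}}+o(1).$$

*Proof.* The left side, call it $g$, is a subgradient at $w$ of the convex function
$$f(v)=\frac{k}{N_\lambda m}\sum_j\alpha(\|y_j\|)|\langle v,y_j\rangle|.$$
The density of $N(0,\Sigma)$ multiplied by $\alpha(\|y\|)/N_\lambda$ is that of $N(0,\Sigma_\lambda)$. Hence $\mathbb Ef(v)=f_0(v):=\|v\|_{\Sigma_\lambda}$.

Lemma 5.1 gives $f=f_0+o(1)$ uniformly on $\|v\|\le2$, as follows. For $\lambda>0$, the summands are bounded by a constant, and $N_\lambda\ge(1+2\lambda)^{-n/2}$. For $\lambda=0$, first shorten each $y_j$ to length at most $2\sqrt n$. With probability $1-o(1)$ this changes no point, and it changes the expectation by $o(1)$. Then take $U=4\sqrt n$.

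The Hessian of $f_0$ is bounded on $\frac12\le\|v\|\le2$. For a unit vector $e$ and $0<h\le\frac12$, we therefore have
$$\langle g,e\rangle\le\frac{f(w+he)-f(w)}h\le\langle\nabla f_0(w),e\rangle+O(h)+\frac{o(1)}h.$$
Letting $h\to0$ slowly proves the claim. ∎

**Theorem 5.3.** *For every $\Sigma\in\mathcal C_\rho$, each of the following MIMs has error at most $\varepsilon$ with probability $1-o(1)$ on $m$ points from $N(x,\Sigma)$:*

1. *$\alpha\equiv1$ with $m=n^3$, provided $\varepsilon>\arcsin\rho$;*
2. *$\alpha(r)=e^{-\lambda r^2/2}$ with $m=\lceil(2+2\lambda)^n\rceil$, where $\lambda=\lambda(\rho,\varepsilon)$ is a large enough constant.*

*Proof.* By Lemma 5.2, the error is $\sup_w\angle(\Sigma_\lambda w,w)+o(1)$. For $\lambda=0$, (F3) bounds the supremum by $\arcsin\rho$. As $\lambda\to\infty$, the eigenvalues of $\lambda\Sigma_\lambda$ tend to $1$ uniformly over $\mathcal C_\rho$ and $n$, so the supremum tends to $0$. ∎

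Both measures satisfy Axioms 1 to 6.

## 6. Constructing an Optimal Measure

Assume now that $\gamma>0$ and $\varepsilon>\varepsilon^*$. If $\Sigma$ were known and Axiom 2 were dropped, we could multiply the unweighted MIM by $(a\Sigma+(1-a)I)^{-1}$ for a suitable $a$. Estimating $\Sigma$ by the sample covariance destroys monotonicity, since a point that is already fitted with room to spare pulls a ridge estimate backwards.

Our measure has three parts. A modified ridge estimator is almost $\gamma$-monotone on datasets that resemble a Gaussian sample. A continuous switch turns it off on other datasets. A correction term, negligible on Gaussian samples, absorbs the remaining violations, including those caused by the switch.

### 6.1 Parameters

As $a\rho$ increases to $\min\{\gamma,\rho\}$, the ratio $(\rho-a\rho)/(1-a\rho^2)$ tends to $\sin\varepsilon^*$. We can therefore fix $a\in(0,1)$ with
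$$a\rho<\gamma,\qquad\frac{\rho-a\rho}{1-a\rho^2}<\sin\varepsilon.\tag{5}$$
Put
$$\tau=\frac{1-a}4,\qquad T=\log n,\qquad\nu=\frac2\gamma\sqrt{2\log(4n)},\qquad m=\lceil n^{6+16/\gamma^2}\rceil.$$

Consider an arbitrary dataset, of any size. Give each nonzero signed displacement $z_j$ a direction, a mass and a shortened version:
$$u_j=z_j/\|z_j\|,\qquad p_j=\min\{1,\|z_j\|\},\qquad\zeta_j=\min\{\|z_j\|,2\sqrt n\}\,u_j.$$
Zero displacements are ignored. We write $\hat{\mathbb E}f(\zeta)=\frac1m\sum_jp_jf(\zeta_j)$ and $\hat{\mathbb E}u=\frac1m\sum_jp_ju_j$. The divisor is always the parameter $m$.

### 6.2 The Correction Term

Let $h(t)=\max\{t^2-T^2,0\}$. We measure the weight of outliers by
$$\Psi=\max_{\|e\|=1}\hat{\mathbb E}h(\langle e,\zeta\rangle).$$
For $b\in\mathbb R^n$, let $\Psi_b$ be the same quantity with each mass $p_j$ replaced by $p_j\exp(\langle b,u_j\rangle-\nu^2/2)$. With $b\sim N(0,\nu^2I)$, define
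$$\bar\Psi=\mathbb E_b\Psi_b,\qquad P=\nu^{-2}\,\mathbb E_b[b\,\Psi_b].$$
The vector $P$ converts each increase of $\bar\Psi$ into a push almost parallel to the point that caused it.

**Lemma 6.1.** *We have $\Psi\le\bar\Psi$. Suppose that adding a point of mass $p$ and direction $u$ changes $\bar\Psi$ by $\omega$ and $P$ by $\Delta$. Then*
$$0\le\omega\le\frac{4np}m,\qquad\|\Delta-\omega u\|\le\frac\gamma2\Big(\omega+\frac pm\Big).$$

*Proof.* The modified masses have means $p_j$, and $\Psi$ is convex in the masses. Jensen's inequality gives the first claim.

The new point increases $\Psi_b$ by $\frac pm\exp(\langle b,u\rangle-\nu^2/2)\,\xi(b)$, where $0\le\xi\le4n$. The exponential factor is the density of $N(\nu^2u,\nu^2I)$ relative to $N(0,\nu^2I)$. Evaluating $\xi$ at $\nu^2u+\nu g$, with $g\sim N(0,I)$, we get
$$\omega=\frac pm\mathbb E\xi,\qquad\Delta=\omega u+\frac p{m\nu}\mathbb E[g\xi].$$
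Let $r=\gamma\nu/2=\sqrt{2\log(4n)}$. For every unit vector $e$,
$$\mathbb E[\langle g,e\rangle\xi]\le r\,\mathbb E\xi+4n\,\mathbb E\max\{\langle g,e\rangle-r,0\}\le r\,\mathbb E\xi+4n\exp(-r^2/2)=r\,\mathbb E\xi+1.$$
Multiply by $p/(m\nu)$ and use $1/\nu\le\gamma/2$. ∎

### 6.3 The Estimator and the Switch

For a standard normal scalar $g$, let $\ell(t)=k\,\mathbb E\min\{|t+\tau g|,T\}$. This function is smooth and even, with $0\le\ell\le kT$ and $|\ell'|\le k$. As it is a Gaussian smoothing of a $k$-Lipschitz function, $\ell''$ and $\ell'''$ are bounded by constants. On the ball $\mathcal V=\{v:\|v\|\le3/(1-\rho)\}$, define
$$L(v)=\hat{\mathbb E}\ell(\langle v,\zeta\rangle),\qquad M=k\,\hat{\mathbb E}\zeta,\qquad\Phi(v)=\frac a2L(v)^2+\frac{1-a}2\|v\|^2-\langle M,v\rangle.$$

A *model* is a pair $\theta=(\Sigma,w)$ with $\Sigma\in\mathcal C_\rho$ and $\|w\|=1$. Its ideal versions of $L$ and $M$ are
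$$L_\theta(v)=\sqrt{\tau^2+\|v\|_\Sigma^2},\qquad M_\theta=\Sigma w/\|w\|_\Sigma.$$
Substituting these into $\Phi$ gives a quadratic with Hessian $H_\theta=a\Sigma+(1-a)I$ and minimizer $v_\theta=H_\theta^{-1}M_\theta$. We have $\|H_\theta-I\|\le a\rho$ and
$$\tfrac12\sqrt{1-\rho}\le\|v_\theta\|\le\sqrt2/(1-\rho).$$

The symmetric matrix $H_\theta^{-1}\Sigma$ commutes with $\Sigma$ and has spectrum in $[\frac{1-\rho}{1-a\rho},\frac{1+\rho}{1+a\rho}]$. Using (F3) for the first inequality, this gives
$$\angle(v_\theta,w)\le\arcsin\frac{\rho-a\rho}{1-a\rho^2},\qquad aL_\theta(v_\theta)\le\tau+\frac{a(1+\rho)}{1+a\rho}\le1-\tau.\tag{6}$$

Write $[t]$ for the nearest point to $t$ in $[-T,T]$. Let $d_\theta$ be the maximum, over $v\in\mathcal V$ and unit vectors $e$, of the four quantities
$$\big|\hat{\mathbb E}\,\ell^{(i)}(\langle v,\zeta\rangle)[\langle e,\zeta\rangle]^i-\partial_e^iL_\theta(v)\big|\quad(i=0,1,2),\qquad\big|k\,\hat{\mathbb E}[\langle e,\zeta\rangle]-\langle e,M_\theta\rangle\big|.\tag{7}$$
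Put $D_\theta=d_\theta+\bar\Psi$ and $D=\min_\theta D_\theta$.

**Lemma 6.2.** *There is a constant $\delta>0$ such that the following hold whenever $D_\theta\le3\delta$. Throughout $\mathcal V$ we have $\|\nabla^2\Phi-I\|\le\gamma$. The function $\Phi$ has a unique minimizer $\hat v$ on $\mathcal V$, and*
$$\nabla\Phi(\hat v)=0,\qquad\|\hat v-v_\theta\|=O(D_\theta),\qquad aL(\hat v)\le1-\tau/2,\qquad\|\nabla L(\hat v)\|=O(1).$$

*Proof.* For $i=1,2$ we have $|t^i-[t]^i|\le h(t)$. Removing the brackets in (7) thus costs $O(\Psi)=O(\bar\Psi)$. So on $\mathcal V$, each of $L$, $\nabla L$, $\nabla^2L$ and $M$ is within $O(D_\theta)$ of its ideal version, with matrices compared in operator norm. The ideal versions are bounded by constants. For $D_\theta\le1$ it follows that
$$\nabla\Phi(v)=H_\theta(v-v_\theta)+O(D_\theta),\qquad\nabla^2\Phi(v)=H_\theta+O(D_\theta).$$

Since $a\rho<\gamma$, the Hessian bound holds for small $\delta$. Then $\Phi$ is $(1-\gamma)$-strongly convex on $\mathcal V$, and its unique minimizer satisfies
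$$\|\hat v-v_\theta\|\le\|\nabla\Phi(v_\theta)\|/(1-\gamma)=O(D_\theta).$$
After decreasing $\delta$, the point $\hat v$ is interior to $\mathcal V$, so the gradient vanishes there. The remaining bounds follow from (6) and the comparison of $L$ with $L_\theta$. ∎

The switch $\chi$ equals $1$ for $D\le\delta$, equals $0$ for $D\ge2\delta$, and is linear in $D$ in between. Let $G=\chi\hat v$, with $G=0$ when $\chi=0$. Our measure is
$$\phi=G+\Lambda\big(T^2\,\hat{\mathbb E}u+P\big),\tag{8}$$
where $\Lambda$ is a constant chosen in the next proof.

### 6.4 Verifying the Axioms and the Error

**Lemma 6.3.** *For a suitable constant $\Lambda$ and all large $n$, the measure (8) is $\gamma$-monotone and satisfies Axioms 1 to 4 and 6.*

*Proof.* Add a point with mass $p$, direction $u$ and shortened displacement $\zeta$. Mark quantities for the enlarged dataset with a superscript $+$. Let $\omega$ be as in Lemma 6.1, and put $B=T^2p/m+\omega$. We claim that
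$$G^+-G=\Delta_0+e_0,\qquad\Delta_0\in K_\gamma(u),\quad\|e_0\|\le C_0B,\tag{9}$$
for a constant $C_0$.

The functions averaged in (7) are bounded by $O(T^2)$. Hence $|D^+-D|=O(B)=O(n/m)$, which is at most $\delta$ for large $n$. If $\chi=\chi^+=0$, then (9) is trivial. Otherwise $D,D^+\le3\delta$, so Lemma 6.2 applies to both datasets. Write
$$G^+-G=\chi^+(\hat v^+-\hat v)+(\chi^+-\chi)\hat v.$$
The last term is $O(B)$.

Let $\bar H$ be the average of $\nabla^2\Phi^+$ over the segment from $\hat v$ to $\hat v^+$, so that $\|\bar H-I\|\le\gamma$. Put $t=\langle\hat v,\zeta\rangle$. Both gradients vanish at their own minimizers, so
$$\bar H(\hat v^+-\hat v)=\nabla\Phi(\hat v)-\nabla\Phi^+(\hat v)=\frac pm\Big(\big(k-aL^+(\hat v)\ell'(t)\big)\zeta-a\ell(t)\nabla L(\hat v)\Big).$$
Here $0\le aL^+(\hat v)\le1-\tau/2+kT/m\le1$ and $|\ell'|\le k$. The coefficient of $\zeta$ is therefore nonnegative. By (F3), $\bar H^{-1}\zeta\in K_\gamma(u)$. The term containing $\nabla L$ contributes $O(Tp/m)=O(B)$. This proves (9).

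By Lemma 6.1, the second summand of (8) changes by $\Lambda(Bu+e_1)$ with $\|e_1\|\le\gamma B/2$. Take $\Lambda=2C_0/\gamma$. Then
$$\phi^+-\phi=\Delta_0+(\Lambda Bu+\Lambda e_1+e_0),\qquad\|\Lambda e_1+e_0\|\le\gamma\Lambda B.$$
The bracket lies in $K_\gamma(u)$ by (F1). Since the cone is convex, so does $\phi^+-\phi$.

The measure depends only on the signed displacements, which gives Axioms 1 and 4. The set of models, the ball $\mathcal V$ and the law of $b$ are orthogonally invariant, which gives Axiom 2. In particular, negating all signed displacements negates $\phi$. Under random labels this negation preserves their joint law, which gives Axiom 6.

Finally, every term in the sums above is continuous in $z_j$, including at $z_j=0$, where its mass vanishes. Extrema over compact sets and dominated Gaussian integrals preserve continuity, so $D$ and $P$ are continuous. On $\{D<3\delta\}$, the point $\hat v$ is the unique minimizer of a jointly continuous function on a compact set, and so it is continuous. As $G$ vanishes for $D\ge2\delta$, Axiom 3 follows. ∎

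**Theorem 6.4.** *Suppose $\gamma>0$ and $\varepsilon>\varepsilon^*$. For all large $n$, there is a $\gamma$-monotone measure satisfying Axioms 1 to 4 and 6 with the following property. For every $\Sigma\in\mathcal C_\rho$, its error on $m=\lceil n^{6+16/\gamma^2}\rceil$ independent points from $N(x,\Sigma)$ is at most $\varepsilon$ with probability $1-o(1)$.*

*Proof.* Take the measure (8). With probability $1-o(1)$, all points satisfy $\frac12\sqrt{(1-\rho)n}\le\|y_j\|\le2\sqrt n$. Under any labeling $c_w$ we then have $p_j=1$ and $\zeta_j=c_w(y_j)y_j$. Let $\theta=(\Sigma,w)$. Each estimate below holds with probability $1-o(1)$, simultaneously for all $w$.

*The correction term is small.* The quantity $N=\max_{\|e\|=1}\hat{\mathbb E}h(\langle e,\zeta\rangle)^2$ does not depend on the labels. The functions being averaged are at most $16n^2$, and by Gaussian tail bounds their means are $\exp(-\Omega(T^2))$. Lemma 5.1 gives
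$$N\le\exp(-\Omega(\log^2n))+O\big(n^{5/2}\sqrt{\log m/m}\big).$$
By Cauchy–Schwarz,
$$\mathbb E_b\Psi_b^2\le\frac Nm\sum_j\mathbb E_b\exp(2\langle b,u_j\rangle-\nu^2)=N\exp(\nu^2)=N(4n)^{8/\gamma^2}=o(1).$$
Hence $\Psi\le\bar\Psi=o(1)$ and $\|P\|\le\nu^{-1}(\mathbb E_b\Psi_b^2)^{1/2}=o(1)$. Moreover,
$$\|\hat{\mathbb E}u\|\le O(n^{-1/2})\max_{\|e\|=1}\hat{\mathbb E}|\langle e,\zeta\rangle|\le O(n^{-1/2})(T+\Psi).$$
So the second summand of (8) is $o(1)$.

*The switch is on.* The first three functions averaged in (7) are even in $\zeta$, so they too are independent of the labels. They are bounded by $O(T^2)$ and are $O(T^2\sqrt n)$-Lipschitz in $(v,e)$. By Lemma 5.1, their averages are uniformly within $o(1)$ of their expectations.

Without the truncations at $T$ and $2\sqrt n$, those expectations would equal $\partial_e^iL_\theta(v)$. This follows by differentiating the identity $k\,\mathbb E|\langle v,y\rangle+\tau g|=L_\theta(v)$. To account for the truncations, write
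$$\ell^{(i)}(t)=k\tau^{-i}\,\mathbb E\big(\mathrm{He}_i(g)\min\{|t+\tau g|,T\}\big),\qquad\mathrm{He}_0=1,\quad\mathrm{He}_1=g,\quad\mathrm{He}_2=g^2-1.$$
The truncated and untruncated integrands in $(y,g)$ have bounded second moments, and they agree outside an event of probability $o(1)$. By Cauchy–Schwarz, their expectations differ by $o(1)$.

The last quantity in (7) is at most $k\Psi+\|M-M_\theta\|$, which is $o(1)$ by Lemma 5.2 with $\lambda=0$. Thus $D\le D_\theta=o(1)$ and $\chi=1$.

Lemma 6.2 now gives $\phi^w=v_\theta+o(1)$. Since $\|v_\theta\|$ is bounded below, (5) and (6) give $\angle(\phi^w,w)\le\varepsilon$ for large $n$. ∎

## 7. Consequences for Existing Measures

Theorem 4.3 uses only property (2), which concerns a single label change on a fixed sample. It therefore also covers many variants of MIM that fail the axioms. Consider any rule $\sum_j\alpha_jz_j$ whose weights $\alpha_j\ge0$ depend arbitrarily on the unlabeled points. Examples are nearest-neighbor windows, bandwidths fitted to the unlabeled data, and inverse density weights. Here $\Delta_j=2\alpha_jy_j$, so (2) holds with $\gamma=0$. On the hard distribution, none of these rules reaches a fixed error below $\arcsin\rho$ from subexponentially many points.

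The theorem can also be read in reverse. Take any method whose error tends to zero on polynomial samples for all $\Sigma\in\mathcal C_\rho$, and any $\gamma<\rho$. On a typical sample from the hard distribution, that method violates (2) between two linear labelings that differ at one point. The violation occurs without outliers or noisy labels.

## 8. Conclusions and Future Work

For centered Gaussian data and linear classifiers through the point of interest, the number of points needed by a $\gamma$-monotone measure jumps from polynomial to $e^{\Theta(n)}$ as the target error crosses $\varepsilon^*$. Keeping or dropping the other five axioms of SSZ does not move the threshold. In this setting, the need for dense data is a consequence of monotonicity alone, stated in its coordinate-free form.

Several questions remain open. We do not treat $\varepsilon=\varepsilon^*$, nor determine the constant in the exponent below the threshold. The measure (8) is tuned to one sample size, and we make no claim that it can be computed efficiently. Our angular lower bound is for the worst classifier on a given sample, while our average-case bound also counts errors in length. It would be interesting to know whether the angle alone must be large for a constant fraction of classifiers.

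## References

Bhattacharjee, R., & von Luxburg, U. (2024). Auditing local explanations is hard. arXiv:2407.13281.

Bilodeau, B., Jaques, N., Koh, P. W., & Kim, B. (2024). Impossibility theorems for feature attribution. *PNAS*, 121(2). arXiv:2212.11870.

Brillinger, D. R. (1982). A generalized linear model with "Gaussian" regressor variables. In *A Festschrift for Erich L. Lehmann*. Wadsworth.

Cai, T. T., Wang, Y., & Zhang, L. (2023). Score attack: A lower bound technique for optimal differentially private learning. arXiv preprint.

Caraker, D., Arnold, B., & Rhoads, D. (2026). The attribution impossibility: No feature ranking is faithful, stable, and complete under collinearity. arXiv:2605.21492.

Datta, A., Datta, A., Procaccia, A. D., & Zick, Y. (2015). Influence in classification via cooperative game theory. *IJCAI*. arXiv:1505.00036.

Dwork, C., & Lei, J. (2009). Differential privacy and robust statistics. *STOC*.

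Haufe, S., Meinecke, F., Görgen, K., Dähne, S., Haynes, J.-D., Blankertz, B., & Bießmann, F. (2014). On the interpretation of weight vectors of linear models in multivariate neuroimaging. *NeuroImage*, 87.

Hoerl, A. E., & Kennard, R. W. (1970). Ridge regression: Biased estimation for nonorthogonal problems. *Technometrics*, 12(1).

Horn, R. A., & Johnson, C. R. (2013). *Matrix Analysis* (2nd ed.). Cambridge University Press.

Patel, N., Strobel, M., & Zick, Y. (2021). High dimensional model explanations: An axiomatic approach. *FAccT*. arXiv:2006.08969.

Salman, H., Yang, G., Li, J., Zhang, P., Zhang, H., Razenshteyn, I., & Bubeck, S. (2019). Provably robust deep learning via adversarially trained smoothed classifiers. *NeurIPS*.

Sliwinski, J., Strobel, M., & Zick, Y. (2019). Axiomatic characterization of data-driven influence measures for classification. *AAAI*. arXiv:1708.02153.
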